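# Manipulation in Out-of-sample Tests of Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

JEL No. C1, C52, C58, G12

**ABSTRACT**

We find the lowest out-of-sample Hansen–Jagannathan distance that any stochastic discount factor (SDF) can achieve without look-ahead. In large samples with $c<1$ test assets per test period, it is an explicit, universal fraction of the distance of the *true* SDF. The fraction is less than one, and is close to $c$ when $c$ is small. It is attained by feeding a model's past pricing errors through a ridge regression whose penalty falls to zero. The same device lets a model that knows nothing about risk premia outrank the truth. The incentive disappears when test assets are as numerous as test periods.

## 1 Introduction

This paper asks which model wins an out-of-sample contest among asset pricing models. An entry in the contest is a tradable SDF,

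$$M_t=1-w_t'R_t,\qquad t=1,\dots,n, \tag{1}$$

whose weights $w_t$ are chosen before the excess returns $R_t$ are known. Didisheim, Ke, Kelly, and Malamud (2023, DKKM henceforth) propose that researchers post such series, and that the series be ranked by the out-of-sample Hansen–Jagannathan distance (HJD) on $P$ test assets with returns $F_t$:

$$\mathcal D(M)=\bar e'B^{+}\bar e,\qquad \bar e=\frac1n\sum_{t=1}^nF_tM_t,\qquad B=\frac1n\sum_{t=1}^nF_tF_t'. \tag{2}$$

They leave the choice of test assets open. They compute the score of a ridge SDF with frozen coefficients, and they show that even the true SDF has a positive score. With $P/n\to c<1$, that score is $c\mathcal R$, where $\mathcal R=1/(1+SR^2)$ and $SR$ is the maximal Sharpe ratio.

A real-time entry need not be frozen, however. It can respond to the pricing errors it has accumulated so far. How low can it score?

### 1.1 Limits to Manipulation

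Our main result is that the lowest score is $v(c)\mathcal R$, where

$$v(c)=c-c\int_{x_0}^{x_1}\frac{e^{-x}}{1+x}\left(\int_{x_0}^x\frac{e^u}{u}\,du\right)dx,\qquad x_1=\frac c{1-c},\qquad \int_{x_0}^{x_1}\frac{e^u}u\,du=\frac{e^{x_1}}{x_1}. \tag{3}$$

The last equation defines $x_0$. The lower bound covers every real-time strategy, however nonlinear or levered. We have $v(c)<c$ for all $c\in(0,1)$, and $v(c)\sim c^2$ as $c\to0$.

The optimal strategy is an "overlay" that can be placed on any model. Placed on the constant SDF, it scores $v(c)$, which beats the truth whenever $c<1/(2+SR^2)$. The winner of the contest is always a mis-specified SDF. For small $c$, its second moment is about twice that of the truth.

### 1.2 A Virtue of Complexity in Testing

We then turn to the design of the contest. No weighting matrix built from $B$ removes the incentive to manipulate. Adding undisclosed random test assets does not remove it either, as long as the total number of test assets remains a fraction less than one of $n$. We compute the remaining gain exactly.

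DKKM observe that, once $P\ge n$, the score no longer depends on the test assets, and they describe this as a limit to testing. Our results show that this is the point at which the HJD begins to reward the truth. DKKM's own experiments use a million test assets and so lie on the safe side of the threshold. Comparisons on a few dozen portfolios do not.

### 1.3 Literature

The HJD is due to Hansen and Jagannathan (1997). Kan and Robotti (2009) and Barillas and Shanken (2017) study model comparison without strategic behavior. Goetzmann et al. (2007) show that dynamic trading can manipulate measures of portfolio performance. West and McCracken (1998) show, in fixed dimension, that re-estimation changes the distribution of out-of-sample moment conditions.

The idea that an uninformed forecaster can pass a test by correcting past errors comes from Foster and Vohra (1998), Sandroni (2003), and Vovk et al. (2005). The closest antecedent of our overlay is Angelopoulos et al. (2025), who use gradient steps to drive average moment errors to zero. Haghtalab et al. (2024) and Gokul et al. (2026) study how strategic forecasters outscore truthful ones under calibration measures, and the former use hidden randomization as a remedy. Bogdanov et al. (2025) give lower bounds for online algorithms that seek a grid vector nearly annihilated by a Gaussian matrix, a discrete relative of our Theorem 8.

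Relative to this work, we obtain the exact optimal value and an optimal strategy when the number of moments is proportional to the horizon and the weighting matrix depends on returns that have not yet been observed. The proof combines the classical least squares recursion for self-normalized sums (Lai and Wei, 1982) with a resolvent whose shift moves over time, a device familiar from Batson et al. (2012). The new step is a choice of shift under which the control problem collapses to completing a square.

Section 2 describes the environment, Section 3 solves for the optimal entry, and Section 4 studies the design of the test. Section 5 reports magnitudes and Section 6 concludes. Proofs are in the appendices.

## 2 Environment

Unless stated otherwise, $n,P\to\infty$ with $P/n\to c\in(0,1)$. Our $n$ and $c$ are DKKM's $T_{OOS}$ and $c_{OOS}$. Distributions and strategies may vary with $n$, while constants do not. When comparing models, we take $SR$ to have a finite limit.

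### 2.1 Assets and Real-time SDFs

Conditioning variables $X_{t-1}$ are observed before $R_t\in\mathbb R^N$. The test assets are managed portfolios $F_t=S_{t-1}'R_t$, where the $N\times P$ matrix $S_{t-1}$ is a fixed function of $X_{t-1}$. Let $\mathcal G_0$ contain any training data and private randomization. Let $\mathcal G_t$ be generated by $\mathcal G_0$ and the pairs $(X_{s-1},R_s)$, $1\le s\le t$.

**Assumption 1 (Returns)** *The pairs $(X_{t-1},R_t)$ are i.i.d. and independent of $\mathcal G_0$, returns are square integrable, and $E[(w'R_t)^4|X_{t-1}]\le K\,E[(w'R_t)^2|X_{t-1}]^2$ for all $w$.*

**Assumption 2 (Test Assets)** *The matrix $\Omega=E[F_tF_t']$ is invertible. The vector $f=\Omega^{-1/2}F_t$ satisfies $E[(u'f)^4]\le K$ for all unit vectors $u$ and, for every $\epsilon>0$,*

$$\sup_{\|H\|\le1}\Pr\big(|f'Hf-\operatorname{tr}H|>\epsilon P\big)=o(1/P).$$

This is the usual concentration condition of random matrix theory, with a rate. It places no restriction on the eigenvalues of $\Omega$, but it does exclude a random volatility common to all test assets.

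A sequence $M$ is *adapted* if $M_t$ is $\mathcal G_t$-measurable. It is a *real-time SDF* if it has the form (1) with $w_t$ determined by $\mathcal G_{t-1}$ and $X_{t-1}$. As in DKKM, we do not impose positivity. The true SDF $M^*$ has weights $E[R_tR_t'|X_{t-1}]^+E[R_t|X_{t-1}]$. It satisfies

$$E[M_t^*R_t|X_{t-1}]=0,\qquad \mathcal R\equiv E[(M_t^*)^2]=\frac1{1+SR^2}.$$

### 2.2 Shrinkage Targets

Our overlay needs an approximation to $\Omega$. Call a deterministic matrix $\hat\Omega$ *admissible* if $a_0\Omega\preceq\hat\Omega\preceq\Omega$ for a constant $a_0>0$ and $P^{-1}\operatorname{tr}(\Omega^{-1}\hat\Omega)\to1$. In a Gaussian version of the DKKM economy, there is an admissible target that carries no information about risk premia.

**Proposition 1** *Let $R_t=S_{t-1}\tilde F_t+\varepsilon_t$ and $S_t=\Sigma^{1/2}X_t\Psi^{1/2}$, with $\Sigma,\Psi$ positive definite. Suppose that $X_t$ has independent $N(0,1)$ entries, $\varepsilon_t\sim N(0,\sigma^2I)$ with $\sigma>0$, and $\tilde F_t$ is Gaussian, all mutually independent and i.i.d. over time. If $\operatorname{tr}\Sigma=1$, $\|\Sigma\|\log P\to0$, and $E[\tilde F_t'\Psi\tilde F_t]=O(1)$, then Assumptions 1 and 2 hold and $\sigma^2\Psi$ is admissible.*

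### 2.3 Scores

Let $\mathcal L(M)=n^{-1}\sum_tM_t^2$. Since $n\mathcal D(M)$ is the squared length of the projection of $M\in\mathbb R^n$ on the test asset return series, $0\le\mathcal D\le\mathcal L$. We study the family

$$\mathcal D_\gamma=(1-\gamma)\mathcal D+\gamma\mathcal L. \tag{4}$$

The HJD is the case $\gamma=0$. Section 4.2 shows that $\gamma\in(0,1)$ describes an HJD in which some test assets are hidden from the researcher.

## 3 Properties of the Optimal Real-time SDF

### 3.1 The Ridge Overlay

Define the running second moments and the running pricing errors,

$$A_t=\sum_{s\le t}F_sF_s',\qquad e_t=\sum_{s\le t}F_sM_s.$$

For $z>0$, or for $z=0$ and $\tau>c$, let $g(\tau,z)$ be the positive solution of the Marčenko–Pastur equation

$$\frac cg=z+\frac\tau{1+g}. \tag{5}$$

At $\tau=1$ this is DKKM's function $\xi(z;c)$ for isotropic factors. The *penalty schedule* solves

$$z'(\tau)=-\frac1{\xi(\tau)+\gamma},\qquad \xi(\tau)=g(\tau,z(\tau)),\qquad z(1)=0. \tag{6}$$

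Appendix A gives the solution explicitly. Write $z_t=z(t/n)$ and $\xi_t=\xi(t/n)$, and set

$$\hat\lambda_t=(A_{t-1}+nz_t\hat\Omega)^{+}e_{t-1},\qquad k_t=\frac{1-\gamma}{\xi_t+\gamma},\qquad \kappa_t=\frac{\xi_t+\gamma}{1+\xi_t}. \tag{7}$$

Thus $\hat\lambda_t$ is the coefficient in a ridge regression of the entry's own past values on the test assets. The *ridge overlay* on a base SDF $U$ is defined recursively by

$$M_t=U_t-k_t\hat\lambda_t'F_t. \tag{8}$$

It is a real-time SDF whenever $U$ is.

### 3.2 A Representation of the Score

The matrix $B^+$ ties every date to every other date. Our first result shows that, on adapted sequences, the score nevertheless separates into terms that are each known when they are incurred.

**Theorem 2** *Let $\gamma\in[0,1)$ and $\hat\Omega=\Omega$. Every adapted sequence $M$ satisfies*

$$\mathcal D_\gamma(M)=(1+o_P(1))\,\frac1n\sum_{t=1}^n\kappa_t\big(M_t+k_t\hat\lambda_t'F_t\big)^2. \tag{9}$$

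*For any admissible $\hat\Omega$, (9) holds with $\le$ in place of equality.*

No moment condition is placed on $M$. To see where (6) comes from, consider the penalized running score $e_t'(A_t+nz_t\Omega)^{-1}e_t$. Trading against past errors lowers it by a multiple of $(\hat\lambda_t'F_t)^2$. Reducing the penalty raises it by a multiple of $\hat\lambda_t'\Omega\hat\lambda_t$, which is the conditional mean of that square. Schedule (6) withdraws the penalty at the speed at which the two effects cancel. At the final date no penalty remains, and the running score is $n$ times the HJD.

### 3.3 The Lowest Attainable Score

The expression in parentheses in (9) is itself a real-time SDF whenever $M$ is, and no real-time SDF has a smaller second moment than $M^*$. This leads to our main result. Define

$$v(c,\gamma)=\int_0^1\frac{\xi(\tau)+\gamma}{1+\xi(\tau)}\,d\tau. \tag{10}$$

**Theorem 3 (Limits to Manipulation)** *Let $\gamma\in[0,1)$. Then $v(c,\gamma)<c+\gamma(1-c)$, and the following hold.*

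*i. The true SDF scores $\mathcal D_\gamma(M^*)=(c+\gamma(1-c))\,\mathcal R+o_P(1)$.*

*ii. Every real-time SDF scores $\mathcal D_\gamma(M)\ge v(c,\gamma)\,\mathcal R-o_P(1)$.*

*iii. Let $U_t=1-w(X_{t-1})'R_t$, where the function $w$ is chosen at date zero and $E[U_t^4|\mathcal G_0]=O_P(1)$. The overlay on $U$ with $\hat\Omega=\Omega$ scores*

$$\mathcal D_\gamma(M)=v(c,\gamma)\,E[U_t^2|\mathcal G_0]+o_P(1),$$

*and it scores at most this with any admissible $\hat\Omega$. In particular, the overlay on $M^*$ attains the bound in (ii).*

Part (i) with $\gamma=0$ is the counterpart, under our assumptions, of equation (55) in DKKM. Part (ii) holds in probability, so a researcher cannot get below the floor by gambling.

Our next result evaluates the floor and describes every entry that reaches it.

**Proposition 4 (The Winner Is Mis-specified)** *The function $v(c,0)$ equals $v(c)$ in (3). It satisfies $v(c)\le c^2/(1-c)$, and $v(c)/c^2\to1$ as $c\to0$. Every real-time SDF with $\mathcal D(M)=v(c)\mathcal R+o_P(1)$ has*

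$$\mathcal L(M)=(1+\omega(c))\,\mathcal R+o_P(1),\qquad (1-c)^2\le\omega(c)\le1,$$

*where $\omega(c)$ is given in (19).*

For small $c$, winning therefore doubles the second moment of the SDF. If $SR<1$ per period, the winner is then farther from the true SDF in mean square than the constant $M=1$ is.

### 3.4 Uninformed Models

Apply Theorem 3(iii) with $U=1$ and $\gamma=0$. In the economy of Proposition 1, this entry needs no information about expected returns. It scores at most $v(c)$ in the limit, and so it outranks the truth whenever

$$SR^2<\frac c{v(c)}-1. \tag{11}$$

By Proposition 4, $c<1/(2+SR^2)$ is sufficient. For small $c$, even the shrinkage target is unnecessary.

**Proposition 5** *Suppose $\|\Omega^{-1/2}B\Omega^{-1/2}\|\le\Lambda$ with probability tending to one. Fix $\tau_0\in(c,1)$. Set $M_t=1$ for $t\le\tau_0n$, and afterwards set*

$$M_t=1-\frac{t/n-c}{c}\,e_{t-1}'A_{t-1}^+F_t.$$

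*Then*

$$\mathcal D(M)\le\frac{\Lambda c^2}{\tau_0(\tau_0-c)}+\exp\left(-\frac{(1-\tau_0)(\tau_0-c)}{\Lambda c}\right)+o_P(1).$$

For Gaussian test assets with any mean and covariance, one may take $\Lambda=1+O(\sqrt c)$ (Vershynin, 2012, Theorem 5.39). With $\tau_0=1-\sqrt c$, the bound is then $c^2(1+o(1))$ as $c\to0$. This entry uses nothing but the realized returns of the test assets.

## 4 Test Design and the Virtue of Complexity

### 4.1 Other Weighting Matrices

An evaluator might replace $B^+$ with the identity, a diagonal matrix, a ridge inverse, or a projection on principal components. A single strategy defeats all of these by the same factor, in finite samples and without knowledge of $\Omega$.

**Theorem 6** *Suppose the test assets are the only assets, there is no conditioning information, and $F_t\sim N(0,\Omega)$, so that $M^*=1$. Fix $P\ge1$ and $n\ge P+3$. Set $M_t=1$ for $t\le P+2$ and*

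$$M_{t+1}=1-\frac{t-P-1}{P+2}\,e_t'A_t^{-1}F_{t+1},\qquad t\ge P+2.$$

*For every positive semi-definite weighting matrix $W=W(B)$,*

$$E[\bar e(M)'W\bar e(M)\,|\,B]=\rho_n\,E[\bar e(M^*)'W\bar e(M^*)\,|\,B],$$

*where, with $q=(P+1)/(P+2)$,*

$$\rho_n=q^{\,n-P-2}+\sum_{t=P+3}^n\frac{q^{\,n-t}}t<1.$$

When $P/n\to c$, the factor $\rho_n$ converges to $e^{1-1/c}+\int_1^{1/c}e^{u-1/c}u^{-1}du$, which is asymptotic to $c$ as $c\to0$. For the HJD itself, no strategy achieves a limiting factor below $v(c)/c\sim c$. To first order, then, DKKM's weighting matrix is already the hardest in this class to manipulate.

### 4.2 The Number of Test Assets

Suppose that, after the entries are posted, the evaluator adds $P_0$ *placebo* test assets. Their returns are i.i.d. standard Gaussian and independent of everything else.

**Corollary 7 (The Virtue of Complexity in Testing)** *If $(P+P_0)/n\to\bar c<1$, the HJD of any adapted entry on the enlarged set is $(1+o_P(1))\mathcal D_\gamma$, with $\gamma=(\bar c-c)/(1-c)$. The optimal entry therefore beats the truth by*

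$$\big(\bar c-v(c,\gamma)\big)\mathcal R+o_P(1),\qquad\text{where }\bar c-v(c,\gamma)>0.$$

*If instead the matrix of test asset returns has rank $n$, the true SDF uniquely minimizes the expected HJD among real-time SDFs.*

In the second case the HJD is simply $\mathcal L$, as in DKKM's Proposition 6. The practical remedy is to rank posted SDFs by their out-of-sample second moment.

### 4.3 Detecting Look-ahead

The floor in Theorem 3 involves the unknown $\mathcal R$. Running the same argument with negative $\gamma$ gives a floor that involves only observables. The ratio $\mathcal D/\mathcal L$ is the uncentered $R^2$ from regressing a posted SDF on the test assets. Let $b_*$ be the smallest positive solution of

$$\frac b{1+b}\int_b^{x_1}\exp\left(\frac{u-b}{1+b}\right)\frac{du}{u^2}=1, \tag{12}$$

and let $r(c)=b_*/(1+b_*)$.

**Theorem 8** *Every adapted sequence satisfies $\mathcal D(M)\ge(r(c)-o_P(1))\,\mathcal L(M)$. The constant is sharp: for each $\epsilon>0$, some real-time SDF has $\mathcal D/\mathcal L\le r(c)+\epsilon$ with probability tending to one.*

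An SDF fitted on the test sample can have an $R^2$ of zero. Under our assumptions, an $R^2$ materially below $r(c)$ is evidence of look-ahead, whatever model produced it.

## 5 Magnitudes

Table 1 evaluates (3) and (11) by numerical quadrature.

| $c$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| $v(c)$ | 0.011 | 0.074 | 0.31 | 0.67 |
| Best score relative to the truth, $v(c)/c$ | 0.11 | 0.30 | 0.63 | 0.89 |
| Break-even Sharpe ratio | 10.0 | 5.3 | 2.7 | 1.2 |

**Table 1: Limits to Manipulation.** The last row is $\sqrt{12(c/v(c)-1)}$. With monthly data, the uninformed overlay outranks the truth when the true annualized Sharpe ratio is below this level.

Consider 324 months, the length of DKKM's test sample, and 81 test assets. If the true annualized Sharpe ratio is 4, the limiting score of the true SDF is 0.107. The uninformed overlay scores 0.074, and the optimal entry scores 0.032.

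## 6 Conclusion

Requiring an SDF to be built in real time does not stop it from fitting the test sample. We have determined how much fitting remains possible. Relative to the truth, the best attainable HJD depends only on the ratio of test assets to test periods, and it is reached by a ridge regression with an explicit penalty schedule. The true SDF wins once that ratio reaches one. These results assume i.i.d. data and frictionless trading. The corresponding floor under stochastic volatility or trading costs is left open.

## A The Penalty Schedule

**Lemma 1** *Equation (12) has a smallest positive solution $b_*<x_1$. For each $\gamma\in(-b_*,1]$, (6) has a $C^1$ solution on $[0,1]$ with $\xi+\gamma>0$. Moreover, $\xi(0)\to b_*$ as $\gamma\downarrow-b_*$.*

**Proof.** For $\gamma=1$, take $\xi\equiv x_1$ and $z(\tau)=(1-c)(1-\tau)$. For $\gamma<1$, put $a=1-\gamma$ and define, for $0<x\le x_1$,

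$$Z_\gamma(x)=\frac ca\int_x^{x_1}e^{(u-x)/a}\frac{du}{u^2},\qquad s_\gamma(x)=\frac cx-Z_\gamma(x),\qquad T_\gamma(x)=(1+x)s_\gamma(x).$$

Differentiation gives $aZ_\gamma'=-Z_\gamma-c/x^2<0$, and therefore

$$T_\gamma'=-Z_\gamma-\frac c{x^2}-(1+x)Z_\gamma'=-(x+\gamma)Z_\gamma'. \tag{13}$$

Thus $T_\gamma$ is strictly increasing for $x>\max(0,-\gamma)$, and $T_\gamma(x_1)=1$. Suppose it has a zero $x_0$ in that range. Let $\xi:[0,1]\to[x_0,x_1]$ be its inverse, and let $z=Z_\gamma\circ\xi$. Then (5) holds by the definition of $T_\gamma$, and (6) follows from (13).

For $\gamma\ge0$ the zero exists, because $T_\gamma'\ge c/(ax)$ forces $T_\gamma(0+)=-\infty$.

For $\gamma=-b\in(-x_1,0)$ it exists if $T_{-b}(b)<0$, that is, if the left side of (12) exceeds one. Fix $x$ with $T_0(x)<0$. For all small $b$ we have $T_{-b}(b)<T_{-b}(x)<0$. The left side of (12) is continuous and vanishes at $b=x_1$. Hence $b_*$ exists, and the zero exists for all $b<b_*$.

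Finally, $T_{-b_*}(x)>0$ for each $x>b_*$. By continuity, $b<x_0<x$ for $b$ close to $b_*$. $\square$

Changing variables in (10) and integrating by parts gives, for $\gamma\in(-b_*,1)$,

$$v(c,\gamma)=\int_{x_0}^{x_1}\frac{x+\gamma}{1+x}\,T_\gamma'(x)\,dx=c+\gamma(1-c)-(1-\gamma)\int_{x_0}^{x_1}\frac{s_\gamma(x)}{1+x}\,dx. \tag{14}$$

The last integral is strictly positive.

## B Results from Random Matrix Theory

Scores and overlays do not change under a change of basis of the test assets. In Appendices B–E we therefore take $\Omega=I$ and write $C$ for $\hat\Omega$. Admissibility means $a_0I\preceq C\preceq I$ and $\operatorname{tr}(I-C)=o(P)$.

We use the following form of the Marčenko–Pastur theorem (Yaskov, 2016). Suppose $(F'HF-\operatorname{tr}H)/P\to0$ in probability for every sequence of matrices $H$ of bounded norm. Then the eigenvalue distribution of $A_m/m$ converges to the Marčenko–Pastur law with ratio $\lim P/m$. In particular, for $z>0$,

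$$\operatorname{tr}(A_{\lfloor\tau n\rfloor}+nzI)^{-1}\to g(\tau,z)\quad\text{in probability}.$$

For $\tau>c$, the limit law is supported away from zero.

**Lemma 2** *If $\tau>c$, then $n/\lambda_{\min}(A_{\lfloor\tau n\rfloor})=O_P(1)$.*

**Proof.** Fix $\tau'\in(c,\tau)$. There is $\theta>0$ such that the eigenvectors of $A_{\lfloor\tau'n\rfloor}$ with eigenvalue below $\theta n$ span a space $\mathcal V$ of dimension $d=o_P(n)$. A unit vector $u$ at distance at least $\delta$ from $\mathcal V$ satisfies $u'A_{\lfloor\tau'n\rfloor}u\ge\theta\delta^2n$.

Let $\mathcal U$ be the set of the remaining unit vectors. Condition on the first $\lfloor\tau'n\rfloor$ observations, and sum over the next $m\sim(\tau-\tau')n$. Hölder's inequality gives $E|u'F|\ge K^{-1/2}$. Symmetrization with random signs $\epsilon_t$ and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

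$$E\sup_{u\in\mathcal U}\Big|\frac1m\sum_t|u'F_t|-E|u'F|\Big|\le\frac4mE\sup_{u\in\mathcal U}\Big|u'\sum_t\epsilon_tF_t\Big|\le\frac{4(\sqrt d+\delta\sqrt P)}{\sqrt m}.$$

By Markov's inequality, outside an event of probability $O(\delta)+o(1)$, every $u\in\mathcal U$ has $m^{-1}\sum_t|u'F_t|\ge K^{-1/2}/2$. It then also has $\sum_t(u'F_t)^2\ge m/(4K)$. Since $\delta$ is arbitrary, the claim follows. $\square$

**Lemma 3** *Let $\tau_0\in[0,1)$. Let $z\ge0$ be continuous and non-increasing on $[\tau_0,1]$, and positive wherever $\tau\le c$. Put $Q_t=(A_{t-1}+nz_tC)^{-1}$ and $h_t=F_t'Q_tF_t$. With maxima taken over $\tau_0n<t\le n$,*

$$\Gamma\equiv\max_t n\|Q_t\|=O_P(1),\qquad \max_t|h_t-g(t/n,z_t)|=o_P(1).$$

**Proof.** Fix $(\tau,z)$ in the domain of $g$, and let $Q=(A_{\lfloor\tau n\rfloor}+nzC)^{-1}$. We claim that $n\|Q\|=O_P(1)$ and $\operatorname{tr}Q\to g(\tau,z)$ in probability.

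If $z>0$, the norm bound is immediate. By the resolvent identity, replacing $C$ with $I$ changes the trace by $O(\operatorname{tr}(I-C)/n)=o(1)$. If $z=0$, the norm bound is Lemma 2. That lemma also shows that the $o_P(n)$ eigenvalues below half the lower edge of the limit law contribute $o_P(1)$ to the trace. This proves the claim.

Now take a fine partition $(\tau_j)$ of $[\tau_0,1]$. For $\tau_j<t/n\le\tau_{j+1}$,

$$A_{\lfloor\tau_jn\rfloor}+nz(\tau_{j+1})C\preceq Q_t^{-1}\preceq A_{\lfloor\tau_{j+1}n\rfloor}+nz(\tau_j)C.$$

The function $g$ is defined and uniformly continuous near the compact curve $(\tau,z(\tau))$. Applying the claim at finitely many points and refining the partition gives $\Gamma=O_P(1)$ and $\max_t|\operatorname{tr}Q_t-g(t/n,z_t)|=o_P(1)$.

Finally, $Q_t$ is independent of $F_t$. For fixed $\ell$ and $\epsilon$, Assumption 2 gives

$$\sum_t\Pr\big(|h_t-\operatorname{tr}Q_t|>\epsilon,\ n\|Q_t\|\le\ell\big)=n\cdot o(1/P)\to0.\qquad\square$$

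## C Proofs of Theorems 2 and 8

Write $y_t=\hat\lambda_t'F_t$ and $N_t=\sum_{s\le t}M_s^2$.

**Lemma 4** *For $\gamma\in(-b_*,1]$ and every adapted $M$,*

$$n\mathcal D(M)=\sum_t\left[M_t^2-\frac{(M_t-y_t)^2}{1+\xi_t}+\frac{y_t^2}{\xi_t+\gamma}\right]-\sum_t\frac{\hat\lambda_t'(I-C)\hat\lambda_t}{\xi_t+\gamma}+o_P(1)N_n.$$

**Proof.** Lemma 3 applies to the schedule with $\tau_0=0$. We work on the event $\Gamma<\infty$. Let

$$V_t=e_t'(A_t+nz_tC)^{-1}e_t,\qquad \tilde V_t=e_{t-1}'Q_te_{t-1}.$$

Then $V_0=0$ and $V_n=n\mathcal D(M)$.

*Step 1: bounds.* A ridge hat matrix has norm at most one, so $\tilde V_t\le N_{t-1}$. Hence

$$\|\hat\lambda_t\|^2\le\|Q_t\|\,N_{t-1}. \tag{15}$$

Let $\chi_t=y_t/\|\hat\lambda_t\|$, with $\chi_t=1$ if $\hat\lambda_t=0$. Since $\hat\lambda_t$ is $\mathcal G_{t-1}$-measurable, $E[\chi_t^2|\mathcal G_{t-1}]=1$ and $E[\chi_t^4|\mathcal G_{t-1}]\le K$. Consequently,

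$$\sum_t\|\hat\lambda_t\|^2\le\Gamma N_n,\qquad \sum_ty_t^2\le\Gamma N_n\cdot\frac1n\sum_t\chi_t^2=O_P(1)N_n.$$

*Step 2: adding an observation.* The Sherman–Morrison formula gives

$$V_t-\tilde V_t=2M_ty_t+h_tM_t^2-\frac{(y_t+h_tM_t)^2}{1+h_t}=M_t^2-\frac{(M_t-y_t)^2}{1+h_t}.$$

By Lemma 3 and Step 1, replacing $h_t$ with $\xi_t$ causes a total absolute error of $o_P(1)N_n$.

*Step 3: lowering the penalty.* By (6), $d_t\equiv n(z_{t-1}-z_t)=1/(\xi_t+\gamma)+o(1)$ uniformly in $t$. The resolvent identity gives

$$\tilde V_t-V_{t-1}=d_t\,\hat\lambda_t'C\hat\lambda_t-d_t^2\,\hat\lambda_t'C(Q_t^{-1}+d_tC)^{-1}C\hat\lambda_t.$$

The last term is at most $d_t^2\,\Gamma\|\hat\lambda_t\|^2/n$ in absolute value. Summing,

$$\sum_t(\tilde V_t-V_{t-1})=\sum_t\frac{\hat\lambda_t'C\hat\lambda_t}{\xi_t+\gamma}+o_P(1)N_n.$$

*Step 4: replacing $\|\hat\lambda_t\|^2$ with $y_t^2$.* Define

$$\eta_t=\frac{\|\hat\lambda_t\|^2(1-\chi_t^2)}{N_{t-1}(\xi_t+\gamma)},$$

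with $\eta_t=0$ if $N_{t-1}=0$. For fixed $\ell$, the variables $\eta_t1\{n\|Q_t\|\le\ell\}$ are martingale differences. By (15), their second moments are $O(\ell^2/n^2)$. Doob's inequality and $\Gamma=O_P(1)$ give $\max_j|\sum_{t\le j}\eta_t|=o_P(1)$. Therefore, uniformly in $j$,

$$\sum_{t\le j}\frac{\|\hat\lambda_t\|^2-y_t^2}{\xi_t+\gamma}=\sum_{t\le j}N_{t-1}\eta_t=\sum_{s<j}M_s^2\sum_{s<t\le j}\eta_t=o_P(1)N_n.$$

Combining Steps 2–4 proves the lemma. $\square$

Comparing the coefficients of $M^2$, $My$, and $y^2$ verifies the identity

$$\gamma M^2+(1-\gamma)\left[M^2-\frac{(M-y)^2}{1+\xi}+\frac{y^2}{\xi+\gamma}\right]=\frac{\xi+\gamma}{1+\xi}\left(M+\frac{1-\gamma}{\xi+\gamma}\,y\right)^2. \tag{16}$$

With Lemma 4, it gives, for all $\gamma\in(-b_*,1)$,

$$\mathcal D_\gamma(M)\le\frac1n\sum_t\kappa_t(M_t+k_ty_t)^2+o_P(1)\mathcal L(M),\quad\text{with equality if }C=I. \tag{17}$$

**Proof of Theorem 8.** Take $C=I$ and $\gamma=-b$ with $0<b<b_*$. Since $\kappa_t>0$, (17) yields $(1+b)\mathcal D-b\mathcal L\ge-o_P(1)\mathcal L$. Letting $b\uparrow b_*$ proves the bound.

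For sharpness, note that $F_1\ne0$ with probability tending to one. By Fubini's theorem, almost every vector $u$ satisfies $\Pr(u'F_1=0,\,F_1\ne0)=0$. Scale such a $u$ so that $U_1=1-u'F_1$ has $U_1^2/n\to\infty$ in probability, and put $U_t=1$ for $t>1$.

Let $M$ be the overlay on $U$ with $\gamma=-b$. Then $M_1=U_1$, so $\mathcal L\ge U_1^2/n$. By (17),

$$(1+b)\mathcal D-b\mathcal L\le\left(\frac{\xi(0)-b}{1+\xi(0)}+o_P(1)\right)\mathcal L.$$

Equivalently, $\mathcal D/\mathcal L\le\xi(0)/(1+\xi(0))+o_P(1)$. By Lemma 1, this bound approaches $r(c)$ as $b\uparrow b_*$. $\square$

**Proof of Theorem 2.** For $\gamma\ge0$ we have $\mathcal D_\gamma\ge\mathcal D$, so Theorem 8 gives $\mathcal L=O_P(1)\mathcal D_\gamma$. The remainder in (17) is therefore $o_P(1)\mathcal D_\gamma$. $\square$

## D Proofs of Theorem 3 and Proposition 4

**Lemma 5** *For $\gamma\in(-b_*,1)$ and every real-time SDF $U$,*

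$$\frac1n\sum_t\kappa_tU_t^2\ge v(c,\gamma)\,\mathcal R-o_P(1).$$

**Proof.** Take conditional moments given $(\mathcal G_{t-1},X_{t-1})$. Let $m_t^2$ and $r_t^2$ be the conditional second moments of $U_t$ and $M_t^*$. The true weights minimize this moment, so $r_t\le\min(1,m_t)$.

By Assumption 1, the conditional $L^4$ norm of $U_t$ is at most $1+K^{1/4}(1+m_t)$. Hence $\tilde U_t=U_t/\max(1,m_t)$ has a bounded conditional fourth moment. Its conditional second moment is $\min(1,m_t^2)\ge r_t^2$. Chebyshev's inequality for martingales gives

$$\frac1n\sum_t\kappa_tU_t^2\ge\frac1n\sum_t\kappa_t\tilde U_t^2\ge\frac1n\sum_t\kappa_tr_t^2-o_P(1).$$

The $r_t^2$ are i.i.d. and bounded, with mean $\mathcal R$, and $n^{-1}\sum_t\kappa_t\to v(c,\gamma)$. $\square$

**Proof of Theorem 3.** The strict inequality follows from (14).

(i) The $L^4$ bound above shows that $M_t^*$ has a bounded fourth moment, so $\mathcal L(M^*)=\mathcal R+o_P(1)$. Lemma 4 with $\gamma=1$ and $C=I$ reads

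$$\mathcal D(M^*)=c\,\mathcal L(M^*)+\frac{2(1-c)}n\sum_tM_t^*y_t+o_P(1).$$

Since $E[M_t^*F_t]=0$, the terms $M_t^*y_t1\{\|\hat\lambda_t\|\le\ell\}$ are martingale differences with variance $O(\ell^2)$. By (15), $\max_t\|\hat\lambda_t\|=O_P(1)$. The sum is therefore $o_P(n)$, and (4) gives the claim.

(ii) If $M$ is a real-time SDF, so is $U_t=M_t+k_t\hat\lambda_t'S_{t-1}'R_t$. Apply Theorem 2 and Lemma 5.

(iii) For the overlay, $M_t+k_ty_t=U_t$. Apply Theorem 2 and Chebyshev's inequality conditionally on $\mathcal G_0$. $\square$

**Proof of Proposition 4.** At $\gamma=0$ we have $s_0'=Z_0=c/x-s_0$ and $s_0(x_0)=0$, so

$$s_0(x)=ce^{-x}\int_{x_0}^x\frac{e^u}u\,du.$$

The condition $s_0(x_1)=c/x_1$ is the equation for $x_0$ in (3), and (14) gives the formula for $v(c)$.

By (13), $T_0'=c+c/x-xs_0$. The first integral in (14) therefore equals

$$v(c)=c(x_1-x_0)-\int_{x_0}^{x_1}\frac{x^2s_0(x)}{1+x}\,dx. \tag{18}$$

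Here $0\le s_0\le1$, and the equation for $x_0$ implies $\log(x_1/x_0)\ge1/x_1$. Thus

$$cx_1(1-e^{-1/x_1})-x_1^3/3\le v(c)\le cx_1,$$

which proves both claims about the size of $v(c)$.

Now suppose $\mathcal D(M)=v(c)\mathcal R+o_P(1)$. By Theorem 8, $\mathcal L(M)=O_P(1)$. For each $\gamma$ near zero, (17) with $C=I$ and Lemma 5 give

$$\gamma\big(\mathcal L(M)-v(c)\mathcal R\big)\ge\big(v(c,\gamma)-v(c)\big)\mathcal R-o_P(1).$$

Since $T_0'(x_0)>0$, both $x_0$ and $v(c,\gamma)$ are differentiable in $\gamma$ at zero. Letting $\gamma\to0$ from both sides yields

$$\mathcal L(M)=\big(v(c)+\partial_\gamma v(c,0)\big)\mathcal R+o_P(1).$$

Differentiate the right side of (14). The boundary term vanishes because $s_0(x_0)=0$. We obtain $v(c)+\partial_\gamma v(c,0)=1+\omega(c)$, with

$$\omega(c)=\int_{x_0}^{x_1}\frac c{1+x}\int_x^{x_1}(1+u-x)\,e^{u-x}\,\frac{du}{u^2}\,dx. \tag{19}$$

Both $1+x$ and $1+u-x$ lie in $[1,1/(1-c)]$. Without these two factors, the integral is $\int_{x_0}^{x_1}Z_0=s_0(x_1)=1-c$. Hence $(1-c)^2\le\omega(c)\le1$. $\square$

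## E Proofs of Proposition 5 and Corollary 7

**Proof of Proposition 5.** Let $t_0=\lfloor\tau_0n\rfloor$. For $t>t_0$, take $z_t=0$ and $\xi_t=g(t/n,0)=c/(t/n-c)$, so that $M_t=1-y_t/\xi_t$. Lemma 3 and Steps 1, 2, and 4 of Lemma 4 apply on this range, with $\gamma=0$ and $\tilde V_t=V_{t-1}$. By Step 2 and (16), uniformly in $j$,

$$V_j=V_{t_0}+\sum_{t_0<t\le j}\left(\frac{cn}t-\frac{y_t^2}{\xi_t}\right)+o_P(1)N_n.$$

Since $V_n\ge0$ and $V_{t_0}\le n$, we get $\sum_{t>t_0}y_t^2=O(n)+o_P(1)N_n$. Also $N_n\le2n+O(1)\sum_{t>t_0}y_t^2$. Hence $N_n=O_P(n)$.

By Step 4, we may replace $y_t^2$ with $\|\hat\lambda_t\|^2$ in the display. Call the resulting remainder $\epsilon_j$, so that $\epsilon_{t_0}=0$ and $\max_j|\epsilon_j|=o_P(n)$. With probability tending to one, $\|\hat\lambda_t\|^2\ge V_{t-1}/(n\Lambda)$ for all $t>t_0$. Put $\theta=(\tau_0-c)/(c\Lambda)$ and $Y_j=V_j-\epsilon_j$. Then, uniformly in $j$,

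$$Y_j\le(1-\theta/n)\,Y_{j-1}+c/\tau_0+o_P(1).$$

Iterating gives $V_n/n\le e^{-\theta(1-\tau_0)}+c/(\tau_0\theta)+o_P(1)$. $\square$

**Proof of Corollary 7.** By Lemma 2, $B$ is invertible with probability tending to one. Condition on $M$ and the original test assets. After projecting out those assets, the placebos span a uniformly distributed $P_0$-dimensional subspace of a space of dimension $n-P$. The enlarged HJD is therefore $\mathcal D+\beta(\mathcal L-\mathcal D)$, where

$$\beta\sim\mathrm{Beta}\big(P_0/2,\,(n-P-P_0)/2\big)$$

and $\beta=0$ if $P_0=0$. Since $\beta\to\gamma$ in probability and $\mathcal L=O_P(1)\mathcal D_\gamma$, the enlarged HJD is $(1+o_P(1))\mathcal D_\gamma$. Now apply Theorem 3, noting that $c+\gamma(1-c)=\bar c$.

If the rank is $n$, the HJD equals $\mathcal L$. The conditional pricing equation gives $E[\mathcal L(M)]=\mathcal R+E[\mathcal L(M-M^*)]$. $\square$

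## F Proof of Theorem 6

The rule is invariant under a change of basis of the test assets. The identities $E[e_ne_n'|A_n]=\rho_nA_n$ for $M$, and $E[e_ne_n'|A_n]=A_n$ for $M^*$, are also preserved by such a change. They imply the theorem, so it suffices to prove them for $\Omega=I$.

For $t\ge P+2$, write the $t\times P$ return matrix as $O_tA_t^{1/2}$. By rotational invariance, $O_t$ is a uniformly distributed orthonormal frame independent of $A_t$. By invariance of the rule, $(M_1,\dots,M_t)$ depends only on the column span of $O_t$. Hence $u_t=O_t'(M_1,\dots,M_t)'$ is spherically symmetric and independent of $(A_t,F_{t+1})$. Define $\rho_t=E\|u_t\|^2/P$. Since $e_t=A_t^{1/2}u_t$,

$$E[e_te_t'|A_t]=\rho_tA_t.$$

For the constant SDF the same argument applies with $E\|u_t\|^2=P$, because $E[O_tO_t']=(P/t)I$. This proves the identity for $M^*$ and shows that $\rho_{P+2}=1$.

It remains to compute $\rho_t$. Put

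$$f=A_t^{-1/2}F_{t+1},\qquad h=\|f\|^2,\qquad y=u_t'f,\qquad k=\frac{t-P-1}{P+2}.$$

Then $E[y|f]=0$ and $E[y^2|f]=\rho_th$. The exact identity in Step 2 of Lemma 4, with $M_{t+1}=1-ky$, gives

$$P(\rho_{t+1}-\rho_t)=E\frac h{1+h}+\rho_t\,E\frac{k^2h^2-(2k+1)h}{1+h}.$$

The variable $h/(1+h)$ is one of $t+1$ exchangeable leverages that sum to $P$, so its mean is $P/(t+1)$. The inverse Wishart mean gives $E[h]=P/(t-P-1)$. Subtracting, $E[h^2/(1+h)]=P/(k(t+1))$. All expectations are finite by induction, and

$$\rho_{t+1}=\rho_t+\frac{1-(k+1)\rho_t}{t+1}=q\rho_t+\frac1{t+1}.$$

Solving the recursion gives the stated formula. Since $1/(t+1)<1-q$ for $t\ge P+2$, we have $\rho_n<1$. $\square$

## G Proof of Proposition 1

Returns are conditionally Gaussian, so Assumption 1 holds with $K=3$. After a change of basis,

$$F=X'p,\qquad p=\Sigma X\beta+\Sigma^{1/2}\varepsilon,\qquad \beta=\Psi^{1/2}\tilde F,$$

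and the proposed target is $\sigma^2I$. The $\varepsilon$ term is uncorrelated with the other term and contributes $\sigma^2I$ to $\Omega$. Hence $\Omega\succeq\sigma^2I$.

Let $u=\beta/\|\beta\|$, or any unit vector if $\beta=0$, and let $\zeta=Xu$. Then $\zeta$ is standard Gaussian and independent of $\beta$, and $p=\|\beta\|\Sigma\zeta+\Sigma^{1/2}\varepsilon$. Conditioning on $(\beta,\zeta,\varepsilon)$ shows that

$$F\overset d=\|p\|G+\theta u,\qquad \theta=\zeta'p-\|p\|\,u'G,$$

where $G\sim N(0,I_P)$ is independent of $(\beta,\zeta,\varepsilon)$.

Because $\operatorname{tr}\Sigma=1$ and $E\|\beta\|^2=O(1)$, each moment of $\|p\|$ and of $\theta$ is uniformly bounded. So $E[(w'F)^4]=O(1)$ uniformly over unit vectors $w$. Together with $\Omega\succeq\sigma^2I$, this gives the fourth moment condition and $\|\Omega\|=O(1)$. Moreover, since $\operatorname{tr}(\Sigma^2)\to0$,

$$\operatorname{tr}\Omega=(P-1)E\|p\|^2+O(1)=\sigma^2P+o(P).$$

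Thus $\Omega-\sigma^2I$ is positive semi-definite with trace $o(P)$, and $\sigma^2I$ is admissible.

By Gaussian concentration, and by Markov's inequality for $\theta^8$, the following hold outside an event of probability $O(P^{-2})$:

- $\|\Sigma^{1/2}\zeta\|$ and $\|\Sigma^{1/2}\varepsilon\|/\sigma$ are $1+O(\sqrt{\|\Sigma\|\log P})$;
- $\|\beta\|=O(\sqrt{\log P})$;
- $|\theta|\le P^{1/4}$ and $\|G\|\le2\sqrt P$.

When these hold, $\|p\|=\sigma+o(1)$ and $\|F-\sigma G\|=o(\sqrt P)$.

For $\|H\|\le1$, the matrix $\tilde H=\Omega^{-1/2}H\Omega^{-1/2}$ has norm at most $\sigma^{-2}$. Hence $f'Hf=\sigma^2G'\tilde HG+o(P)$ outside the same event, while $\operatorname{tr}H=\sigma^2\operatorname{tr}\tilde H+o(P)$. A Gaussian quadratic form with bounded matrix deviates from its mean by $\epsilon P$ with probability exponentially small in $P$. This proves Assumption 2. $\square$
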